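# Scaffold Beyond the Variance: Heavy Tails and the Limits of Linear Speed-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

With stochastic gradients, Scaffold converges to a stationary distribution whose variance decreases linearly with the number $N$ of clients. We ask whether the tails of this distribution also improve with $N$, and we answer for least-squares problems. The tail index of the global parameter converges to a number $\alpha$ determined by how one isolated client updates its control variate. Moments of order below $\alpha$ have linear speed-up and moments of order above $\alpha$ are infinite. When $\alpha$ is finite, a fixed error has probability $N^{1-\alpha+o(1)}$. FedAvg has no such limit.

For bounded data, outside a boundary case, the tail index is infinite, proportional to $N$, or bounded in $N$, and all three cases occur. The last one occurs in ridge regression with identical clients and arbitrarily small step size $\gamma$, where FedAvg's iterates are bounded. For $L$-smooth losses, the worst-case value of $\alpha$ is of order $1/(\gamma L)$.

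## 1. Introduction

We study federated least squares, where $N$ clients look for

$$
\theta^\star=\arg\min_{\theta\in\mathbb R^d}\frac1N\sum_{c=1}^N f_c(\theta),\qquad f_c(\theta)=\mathbb E_{(A,b)\sim\nu_c}\Big[\tfrac12\theta^\top A\theta-b^\top\theta\Big].
$$

Client $c$ draws samples $(A,b)$ from its distribution $\nu_c$ and computes stochastic gradients $A\theta-b$. This covers linear and ridge regression with any batch size.

FedAvg (McMahan et al., 2017) averages the clients' models after $H$ local steps of size $\gamma$. Scaffold (Karimireddy et al., 2020) also gives each client a control variate, which cancels the drift caused by heterogeneity. Mangold et al. (2025) showed that, for $\gamma HL\lesssim1$, Scaffold's parameter and control variates converge jointly to a stationary distribution. There, the parameter's variance is of order $1/N$, up to higher-order terms in $\gamma$. They also found that the variance of an individual control variate does not decrease with $N$. The speed-up survives because different control variates are almost uncorrelated.

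Decorrelation controls second moments, but it gives little protection against a rare event at one client. This raises the question: *does linear speed-up extend to the tails of Scaffold's stationary distribution?* For FedAvg with bounded data, a deviation of fixed size has probability $e^{-\Omega(N)}$, and one might expect the same of Scaffold.

This expectation fails in general. In each round, a client multiplies the error of its own control variate by a random matrix, and that matrix is never averaged across clients. The server divides the error by $N$. If the matrix can expand, however, $O(\log N)$ unlucky rounds at one client make up for the division. Our contributions are as follows; see also Table 1.

- **One client's recursion sets the tail index.** As $N\to\infty$, the tail index converges to an explicit exponent $\alpha$. Linear speed-up holds for all moments below $\alpha$ and for none above.
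- **Confidence grows only polynomially with $N$.** When $\alpha<\infty$, a fixed error has probability $N^{1-\alpha+o(1)}$, at stationarity and after $O(\log N)$ rounds.
- **Bounded data give three regimes.** We classify the growth of the tail index in $N$. For $\gamma HL\lesssim1$, this yields sub-Gaussian linear speed-up.
- **Control variates can create heavy tails.** Power laws appear even when every local step is a strict contraction. We determine the worst-case $\alpha$ up to an absolute constant.

**Table 1.** Behavior as $N\to\infty$ under A1–A3, with $\gamma$ and $H\ge2$ fixed. Deviations are measured from each method's stationary mean. The number $J$ is defined in Section 5.1.

| Method | Data | Tail index | Probability of a fixed deviation |
|---|---|---|---|
| FedAvg | unbounded $A$ | $\to\infty$ | below every power of $1/N$ |
| Scaffold | unbounded $A$ | $\to\alpha<\infty$ | $N^{1-\alpha+o(1)}$ |
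| FedAvg | bounded | $\Omega(N)$ | $e^{-\Omega(N)}$ |
| Scaffold | bounded, $J<1$ | $\infty$ or $\Theta(N)$ | $e^{-\Omega(N)}$ |
| Scaffold | bounded, $J>1$ | $\to\alpha<\infty$ | $N^{1-\alpha+o(1)}$ |

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|U\|_p=(\mathbb E\|U\|^p)^{1/p}$. A bar over a random matrix denotes its mean. Products are written $W_{t:s}=W_tW_{t-1}\cdots W_s$, and empty products equal $I$. Constants $C$ and $C_p$ may change between lines. They may depend on $d,\gamma,H$ and the data distributions, but never on $N$. The constant $C$ does not depend on $p$.

## 2. Federated Least Squares and Scaffold

To add clients without changing the problem, we fix distributions $\nu_1,\dots,\nu_K$, called *types*. We take $N$ to be a multiple of $K$ and set $\nu_{c+K}=\nu_c$. Identical clients correspond to $K=1$. All samples are independent, and $H\ge2$.

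**Assumptions.** Each type satisfies the following.

**A1 (Moments and Step Size).** The matrix $A$ is symmetric positive semidefinite, $(A,b)$ has finite moments of all orders, and $0\prec\gamma\bar A_c\preceq I$.

**A2 (Non-Degenerate Noise).** The covariance of $A\theta^\star-b$ is positive definite. For every $v\neq0$, the vector $Av$ is not almost surely constant.

By A1, any power law that we find is produced by the algorithm and not by the data. We call the data *bounded* if every $\nu_c$ has compact support.

**Scaffold.** We use the version of Mangold et al. (2025). A round starts from a parameter $\theta$ and control variates $\xi_1,\dots,\xi_N$ that sum to zero. Client $c$ sets $\theta_c^0=\theta$, draws $(A_h,b_h)\sim\nu_c$ for $h=1,\dots,H$, and computes

$$
\theta_c^h=\theta_c^{h-1}-\gamma\big(A_h\theta_c^{h-1}-b_h+\xi_c\big).
$$

The round ends with

$$
\theta^+=\frac1N\sum_c\theta_c^H,\qquad \xi_c^+=\xi_c+\frac{\theta_c^H-\theta^+}{\gamma H}.
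$$

**FedAvg.** This is the same method with every $\xi_c$ held at zero.

## 3. Related Work

**Stochastic Scaffold.** Linear speed-up in mean square was proved by Mangold et al. (2024) for linear problems and by Mangold et al. (2025) for strongly convex ones. The latter work also bounds moments up to order six, without speed-up. Guo et al. (2023) prove linear speed-up for ProxSkip, and Tovmasyan et al. (2026) give sharp rates for Scaffold under Hessian similarity. Tang and Peng (2026a; 2026b) compute the stationary bias and the long-run covariance. To our knowledge, the tails of Scaffold's stationary distribution have not been studied.

**Heavy tails of SGD.** Random affine recursions produce power laws (Kesten, 1973; Goldie, 1991). Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) applied this theory to SGD, and the former showed that larger batches increase the tail index. Durmus et al. (2021) showed that linear stochastic approximation with a fixed step need not have exponential tails.

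The closest work is that of Gürbüzbalaban et al. (2022), who compare the tail indices of decentralized and centralized SGD. In these works, heavy tails come from individual gradient steps that expand. We identify the many-client limit of the index and the resulting deviation exponent. We also show that Scaffold needs no expanding gradient step to develop a power law.

**Tools.** We use extremal $L^p$ norms (see Protasov, 2008), a stopping argument from Kesten–Goldie theory, and the principle that a heavy-tailed sum is large because of one term (Nagaev, 1979). Appendix A collects these classical ideas in the form we need.

## 4. Tails of Scaffold with Many Clients

We first write Scaffold as a random affine recursion and find the limit of its tail index. We then decouple the clients and deduce the moments and deviation probabilities of the global parameter.

### 4.1. Convergence of the Tail Index

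**Iterates of Scaffold.** Set

$$
x=\theta-\theta^\star,\qquad u_c=\gamma H\big(\xi_c+\nabla f_c(\theta^\star)\big),\qquad z_c=x+u_c .
$$

The $u_c$ sum to zero. Hence $z=(z_1,\dots,z_N)$ determines the state, with

$$
x=\frac1N\sum_cz_c,\qquad \|z\|^2=\sum_c\big(\|x\|^2+\|u_c\|^2\big).\tag{1}
$$

For client $c$, let $B_h=I-\gamma A_h$ and $\varepsilon_h=A_h\theta^\star-b_h-\nabla f_c(\theta^\star)$. Define

$$
P_c=B_{H:1},\quad Q_c=I-\frac1H\sum_{h=1}^HB_{H:h+1},\quad R_c=P_c-Q_c,\quad \eta_c=-\gamma\sum_{h=1}^HB_{H:h+1}\varepsilon_h .
$$

The local errors $w_h=\theta_c^h-\theta^\star$ satisfy $w_h=B_hw_{h-1}-u_c/H-\gamma\varepsilon_h$. The control variate update reads $z_c^+=w_H+u_c$. Therefore

$$
z_c^+=P_cx+Q_cu_c+\eta_c=Q_cz_c+R_cx+\eta_c .\tag{2}
$$

We abbreviate (2) as $z^+=Mz+\eta$, and we add a subscript $t$ to indicate the round.

**Moment exponents.** For a random square matrix $W$ with all moments finite and independent copies $W_t$, let

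$$
r_W(p)=\lim_{t\to\infty}\|W_{t:1}\|_p^{1/t},\qquad \alpha(W)=\sup\{p\ge2:\ r_W(p)<1\}.
$$

We require an isolated control variate to be stable in mean square.

**A3 (Local Stability).** For every type, $r_{Q_c}(2)<1$.

Since $\|Q_c\|_2\le \exp(\gamma H\|A\|_2)-1$, this holds if $\gamma H\|A\|_2\le1/2$. It also holds for *every* $H$ if $A\preceq LI$ and $\gamma L\le1/4$ (Theorem 5.2). The central quantity of this paper is

$$
\alpha=\min_{c\le K}\alpha(Q_c)\in(2,\infty].
$$

It depends neither on $N$ nor on the labels $b$.

When Scaffold has a unique stationary distribution $\pi_N$, the *tail index* of its global parameter is

$$
\alpha_N=\sup\Big\{p:\int\|\theta-\theta^\star\|^p\,\mathrm d\pi_N<\infty\Big\}.
$$

**Lemma 4.1.** *Assume A1, A2 and $r_M(2)<1$. Then $\pi_N$ exists, is unique, and $\alpha_N=\alpha(M)$. If $\alpha_N<\infty$, then*

$$
\pi_N(\|\theta-\theta^\star\|>s)=s^{-\alpha_N+o(1)}\qquad\text{as }s\to\infty .
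$$

The proof is in Appendix B.1. The matrix $M$ couples all clients and has size $Nd$. Its exponent nevertheless has a limit that involves only $d\times d$ matrices.

**Theorem 4.2.** *Assume A1–A3. Then $r_M(2)<1$ for all large $N$, and*

$$
\lim_{N\to\infty}\alpha_N=\alpha .
$$

Appendices B.2 and B.3 contain the proof. The worst type sets the limit, whatever the other types are.

Call $W$ *expanding* if some finite product of matrices in its support has spectral radius above one. This implies $\alpha(W)<\infty$ (Lemma A.3).

**Remark 4.3.** If $A$ is unbounded for some type, as with Gaussian features, then $\alpha<\infty$ however small $\gamma$ is. Indeed, taking all $A_h$ equal to one matrix in the support makes $Q_c$ a fixed nonconstant polynomial of that matrix. Its spectral radius can therefore be arbitrarily large.

### 4.2. Decoupling the Clients

At stationarity, the global error is an average of independent variables, up to a remainder of order $1/N$.

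**Theorem 4.4.** *Assume A1–A3. There are independent centered vectors $Y_1,Y_2,\dots$, identically distributed within each type and with positive definite covariances, such that the following holds. For $2\le p<\alpha$ and large $N$, a stationary iterate $\theta$ satisfies*

$$
\|Y_c\|_p\le C_p,\qquad \Big\|\theta-\theta^\star-\frac1N\sum_{c=1}^NY_c\Big\|_p\le\frac{C_p}{N}.
$$

*If $\alpha(Q_c)=\alpha<\infty$, then $\mathbb P(\|Y_c\|>s)=s^{-\alpha+o(1)}$.*

See Appendix B.4 for the proof. The whole remainder is comparable to a single one of the $N$ summands. This makes the approximation accurate enough for rare events.

### 4.3. The Exact Range of Linear Speed-Up

**Theorem 4.5.** *Assume A1–A3. Let $G$ be a centered Gaussian vector with covariance $K^{-1}\sum_{c\le K}\operatorname{Cov}(Y_c)$.*

1. *If $2\le p<\alpha$, then $N^{p/2}\int\|\theta-\theta^\star\|^p\,\mathrm d\pi_N\to\mathbb E\|G\|^p$.*
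2. *If $p>\alpha$, then $\int\|\theta-\theta^\star\|^p\,\mathrm d\pi_N=\infty$ for all large $N$.*
3. *If $\alpha<\infty$, then for every $\epsilon>0$ and $0\le\beta<1/2$,*

$$
\pi_N\big(\|\theta-\theta^\star\|>\epsilon N^{-\beta}\big)=N^{1-(1-\beta)\alpha+o(1)} .
$$

The polynomial regime is reached after few rounds.

**Corollary 4.6.** *Assume A1–A3 and $\alpha<\infty$. Start Scaffold from a fixed parameter with zero control variates. There is $C$ such that, for every $\epsilon>0$ and uniformly over $T\ge C\log N$,*

$$
\mathbb P(\|\theta_T-\theta^\star\|>\epsilon)=N^{1-\alpha+o(1)} .
$$

Both results are proved in Appendix B.5. With $\gamma$ and $H$ fixed, reaching failure probability $\delta$ thus takes $\delta^{-1/(\alpha-1)+o(1)}$ clients. The next statement shows that this cost is due to the control variates.

**Proposition 4.7.** *Assume A1, and let $m$ be the fixed point of FedAvg with exact gradients. For every $p\ge2$ and large $N$, FedAvg has a unique stationary distribution, under which $\|\theta-m\|_p\le C_p/\sqrt N$. For bounded data,*

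$$
\|\theta-m\|_p\le C\sqrt{p/N}\qquad\text{for }2\le p\le N/C .
$$

*If also $\mu I\preceq A\preceq LI$ with $\mu>0$ and $\gamma L<2$, the stationary distribution has bounded support.*

The proof is in Appendix B.6. For identical clients $m=\theta^\star$, so with bounded data FedAvg needs only $O(\log(1/\delta))$ clients.

## 5. Heavy Tails from Bounded Data

### 5.1. Three Regimes

The joint spectral radius of a bounded random matrix is

$$
\operatorname{jsr}(W)=\lim_{t\to\infty}\big(\operatorname{ess\,sup}\|W_{t:1}\|\big)^{1/t}.
$$

Set $J=\max_c\operatorname{jsr}(Q_c)$.

**Theorem 5.1.** *Assume A1–A3, bounded data, and $J\ne1$. Exactly one of the following cases holds.*

- *(a) $J<1$ and $M$ is not expanding for any $N$. Then $\alpha_N=\infty$ for all large $N$.*
- *(b) $J<1$ and $M$ is expanding for some $N$. Then $N/C\le\alpha_N\le CN$ for all large $N$.*
- *(c) $J>1$. Then $\alpha_N\to\alpha<\infty$.*

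*In cases (a) and (b), whenever $2\le\log(1/\delta)\le N/C$,*

$$
\pi_N\Big(\|\theta-\theta^\star\|>C\sqrt{\log(1/\delta)/N}\Big)\le\delta .\tag{3}
$$

The proof is in Appendix C.1, and Section 6 realizes all three cases. In case (b), the power law is produced by unlucky samples at many clients at once. In case (c), one client suffices.

If $A\preceq LI$ and $\gamma HL\le2$, then $\|Q_c\|\le\gamma(H-1)L/2<1$. For least squares with bounded data, (3) therefore holds throughout the step-size range of Mangold et al. (2025).

### 5.2. The Worst-Case Tail Index

We now allow any number of local steps. A small step size always guarantees many moments.

**Theorem 5.2.** *Assume A1, A2, $A\preceq LI$ almost surely, and $\gamma L\le1/4$. For all $d,H,K$ and $N$, assumption A3 holds, $r_M(2)<1$, and*

$$
\min(\alpha,\alpha_N)>\max\Big(2,\frac1{100\,\gamma L}\Big).
$$

No step size guarantees all moments, as ridge regression with normalized features shows.

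**Theorem 5.3.** *In the setting of Theorem 5.2, let $d\ge2$ and $0<\mu\le L/100$. Suppose that, for some type, the support of $A$ contains $\mu I+(L-\mu)aa^\top$ for every unit vector $a$ of some plane. If $\tau=\gamma HL\ge20$, then*

$$
J\ge1+\frac1{2\tau},\qquad\alpha<\infty,\qquad \alpha_N<\infty\ \text{ for every }N\ge2K .
$$

*If $d=2$ and $A=\mu I+(L-\mu)aa^\top$ with $a$ uniform on the circle, then*

$$
\alpha\le\frac{5\tau^2\log(4\tau^2)}{\gamma L}.
$$

These theorems are proved in Appendices C.2 and C.3. The choice $H=\lceil20/(\gamma L)\rceil$ shows that Theorem 5.2 is tight up to an absolute constant.

Theorem 5.3 applies to two identical clients with bounded labels. There, every local step is a strict contraction, and both SGD and FedAvg stay in a fixed ball. The power law arises because a product of non-commuting contractions can turn a vector around. The control variate's correction then points the wrong way and increases its error.

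## 6. Explicit Examples

Take $d=K=1$. Then $\alpha$, when finite, is the positive root of $\mathbb E|Q|^\alpha=1$.

**Gaussian features.** Let $A=a^2$ and $b=ay$, with $a,y$ independent standard Gaussians. Take $H=2$ and $\gamma\le1$. Then $Q=\gamma a^2/2$, so

$$
\gamma^\alpha\,\Gamma(\alpha+\tfrac12)=\sqrt\pi .
$$

Thus $\alpha\sim e/\gamma$ as $\gamma\to0$. For $\gamma=1/2$, we get $5<\alpha<6$.

**Two curvatures.** Let $A$ be uniform on $\{\mu,L\}$ with $0<\mu<L$, and let $b$ be an independent random sign. If $\gamma\le1/L$, then $P,Q\ge0$, $P+Q\le1$ and $Q\le1-1/H$. By (1), (2) and Jensen's inequality, $\|M\|\le1$. This is case (a).

Now take the classical step $\gamma=2/(L+\mu)$. The $B_h$ are independent signs times $(L-\mu)/(L+\mu)$, so FedAvg is still bounded. Also $\mathbb EQ^2\le1-1/H$, so A3 holds. We compute below with $B_h=\pm1$. By continuity, the strict inequalities we obtain persist for large $L/\mu$.

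*Two local steps give case (b).* For finite $L/\mu$, we have $J=L/(L+\mu)<1$. With $B_h=\pm1$, the possible values of $z_c^+$ include $z_c$, $z_c-2x$ and $x$. Take three clients, and let the first subtract $2x$ twice while the others keep their values:

$$
(1,1,1)\mapsto(-1,1,1)\mapsto(-\tfrac53,1,1).
$$

Then let the first client keep its value while the others repeatedly move to $x$. This second stage converges to the map $z\mapsto(z_1,z_1,z_1)$. The full product has an eigenvalue close to $-5/3$, so $M$ is expanding.

*Four local steps give case (c).* Now $Q$ takes the values $0,\frac12,1,\frac32$ with probabilities $\frac18,\frac38,\frac38,\frac18$. Hence $\mathbb EQ^3=27/32$ and $\mathbb EQ^4=33/32$, so $3<\alpha<4$. For all large $N$, Scaffold's error has variance of order $1/N$ and an infinite fourth moment.

## 7. Conclusion

For least squares, Scaffold's linear speed-up holds for moments below the exponent of a single control variate and fails above it. Adding clients shrinks the typical error but cannot remove this limit. Unbounded features always make the limit finite, and sufficiently many local steps can do so with bounded data.

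Several points remain open. At the boundary $J=1$ we have $\alpha=\infty$, hence $\alpha_N\to\infty$, but we do not determine the rate. We do not locate the transition between $\gamma HL=2$ and $\gamma HL=20$. The constants in Section 5.2 are not optimized, and for small steps the power law concerns only very rare events. Finally, it would be useful to find the analogue of $\alpha$ for non-quadratic objectives.

## A. Preliminaries

### A.1. Standard Facts

We use three published results. The first two hold for $p\ge2$, and we apply them to vectors and matrices coordinate by coordinate.

- **Rio (2009).** Real martingale differences satisfy $\|\sum_iD_i\|_p^2\le(p-1)\sum_i\|D_i\|_p^2$.
- **Fuk–Nagaev (Nagaev, 1979).** Independent centered real variables satisfy
$$
\mathbb P\Big(\Big|\sum_iD_i\Big|>s\Big)\le C_ps^{-p}\sum_i\mathbb E|D_i|^p+2\exp\Big(-\frac{s^2}{C_p\sum_i\mathbb ED_i^2}\Big).
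$$
- **Berger and Wang (1992).** A bounded random matrix $W$ is expanding if and only if $\operatorname{jsr}(W)>1$.

By submultiplicativity, $r_W(p)=\inf_t\|W_{t:1}\|_p^{1/t}$. This quantity is nondecreasing in $p$ and unchanged by transposing $W$. By Hölder's inequality, $p\mapsto r_W(p)^p$ is convex, hence continuous. It follows that if $r_W(2)<1$, then $\alpha(W)>2$ and

$$
r_W(p)<1,\ =1,\ >1\quad\text{for}\quad p<\alpha(W),\ p=\alpha(W),\ p>\alpha(W),\ \text{respectively}.\tag{4}
$$

In particular, $r_W(2)<1$ and $\operatorname{jsr}(W)\le1$ together imply $\alpha(W)=\infty$.

Finally, let $V$ be a random matrix with $\mathbb P(Vv\ne0)>0$ for all $v\neq0$. The continuous function $v\mapsto\mathbb E\min(\|Vv\|,1)$ has a positive minimum on the unit sphere. Hence, for some $\delta>0$,

$$
\mathbb P(\|Vv\|\ge\delta\|v\|)\ge\delta\qquad\text{for all }v.\tag{5}
$$

### A.2. Random Affine Recursions

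**Lemma A.1.** *For $p\ge2$, there is a nonzero seminorm $|\cdot|\le\|\cdot\|$ such that $\mathbb E|Wv|^p=r_W(p)^p|v|^p$ for all $v$. It is a norm if $W$ has no nontrivial almost surely invariant subspace.*

*Proof.* Let $W$ have size $n$ and write $r=r_W(p)$. For $\lambda>r$, define a norm by

$$
|v|_\lambda^p=\frac1{D_\lambda}\sum_{t\ge0}\lambda^{-pt}\,\mathbb E\|W_{t:1}v\|^p,
$$

where $D_\lambda\ge1$ makes its maximum on the unit sphere equal to one. Then

$$
\mathbb E|Wv|_\lambda^p=\lambda^p|v|_\lambda^p-\lambda^p\|v\|^p/D_\lambda .
$$

Testing on a basis gives $D_\lambda\ge n^{-p}\sum_t(r/\lambda)^{pt}$. Thus $\lambda^p/D_\lambda\to0$ as $\lambda\downarrow r$.

These norms are 1-Lipschitz, so a subsequence converges uniformly on the sphere. The limit is a nonzero seminorm, and dominated convergence gives the identity. The identity shows that its kernel is almost surely invariant. ∎

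**Lemma A.2.** *Let $(W_t,\eta_t)_{t\in\mathbb Z}$ be i.i.d. with all moments finite. Assume $\mathbb E\eta=0$, $\operatorname{Cov}(\eta)\succ0$ and $r_W(2)<1$. The recursion $y_t=W_ty_{t-1}+\eta_t$ has a unique stationary law, which has finite moments of every order below $a=\alpha(W)$. If $a<\infty$, then $\mathbb P(\|y_0\|>s)=s^{-a+o(1)}$.*

*Proof.* The series $y_0=\sum_{k\ge0}W_{0:1-k}\,\eta_{-k}$ converges in $L^p$ for $p<a$ and defines a stationary solution. Uniqueness follows because $W_{t:1}\to0$ in probability. Markov's inequality gives the upper bound on the tail.

**A large product.** Apply Lemma A.1 to $W^\top$ with $p=a$, and choose $v$ with $|v|=1$. Set $v_k=W_{0:1-k}^\top v$. By (4), $|v_k|^a$ is a martingale. Also $\sum_k\mathbb E\|v_k\|^2<\infty$.

For $s>\|v\|$, let $T$ be the first $k$ with $\|v_k\|\ge s$. Optional stopping gives

$$
1\le\mathbb E\big[\|v_T\|^a;\,T\le k\big]+s^{a-2}\,\mathbb E\|v_k\|^2 .
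$$

Let $k\to\infty$ and fix $\epsilon>0$. Splitting according to whether the last factor has norm above $s^\epsilon$, we obtain

$$
1\le s^{a(1+\epsilon)}\,\mathbb P(T<\infty)+s^{a-2}\,\mathbb E\big[\|W\|^a;\|W\|>s^\epsilon\big]\sum_k\mathbb E\|v_k\|^2 .
$$

The last term tends to zero because $W$ has all moments. Hence $\mathbb P(T<\infty)\ge\frac12s^{-a(1+\epsilon)}$ for large $s$.

**From the product to $y_0$.** The vector $y_{-1}$ is centered and independent of $(W_0,\eta_0)$, so $\operatorname{Cov}(y_0)\succeq\operatorname{Cov}(\eta)\succ0$. Apply (5) to $(y_0-y_0')^\top$, where $y'_0$ is an independent copy. By the triangle inequality,

$$
\mathbb P\big(|\ell+\langle w,y_0\rangle|\ge\delta\|w\|/2\big)\ge\delta/2\qquad\text{for all vectors }w\text{ and all }\ell\in\mathbb R .
$$

Now write

$$
\langle v,y_0\rangle=\sum_{j<k}\langle v_j,\eta_{-j}\rangle+\langle v_k,y_{-k}\rangle .
$$

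The vector $y_{-k}$ is independent of rounds $1-k,\dots,0$. These rounds determine the sum, the vector $v_k$ and the event $\{T=k\}$. Summing over $k$ gives

$$
\mathbb P\big(|\langle v,y_0\rangle|\ge\delta s/2\big)\ge\tfrac\delta2\,\mathbb P(T<\infty).
$$

Since $\epsilon$ is arbitrary, the lower bound follows. ∎

**Lemma A.3.** *Equip $E\oplus F$, where $E\ne\{0\}$, with the norm $|v+w|=\max(|v|,|w|)$. Let $T$ preserve $E$ and $F$, with $|Tv|\ge\lambda_1|v|$ on $E$ and $|Tw|\le\lambda_2|w|$ on $F$, where $\lambda_1>\lambda_2\ge1$. If $|W_{m:1}-T|\le(\lambda_1-\lambda_2)/2$ with probability at least $q$, then*

$$
r_W(p)^{mp}\ge q\Big(\frac{\lambda_1+\lambda_2}2\Big)^p .
$$

*In particular, if $W$ is expanding, then $r_W(p)>1$ for large $p$.*

*Proof.* Set $\lambda=(\lambda_1+\lambda_2)/2$ and consider the cone $\{v+w:|w|\le|v|\}$. Apply to $v+w$ in this cone a map within $(\lambda_1-\lambda_2)/2$ of $T$. The $E$-component of the image has norm at least $\lambda|v|$, and its $F$-component has norm at most $\lambda|v|$. So the cone is preserved and norms grow by a factor of at least $\lambda$. This happens in $k$ consecutive blocks with probability at least $q^k$, which proves the inequality.

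If $W$ is expanding, let $T$ be a product of $m$ support matrices with spectral radius above one. Let $E$ be its spectral subspace for eigenvalues of modulus above one, and $F$ the complementary spectral subspace. Norms adapted to the spectral radii of $T^{-1}|_E$ and $T|_F$ satisfy the hypotheses. Every neighborhood of $T$ has positive probability. ∎

## B. Tails with Many Clients

### B.1. One Round of Scaffold – Proof of Lemma 4.1

**Lemma B.1.** *Assume A1 and A2. Then $\mathbb E\eta_c=0$ and $\operatorname{Cov}(\eta_c)\succ0$. Let $(Q_c',R_c',\eta_c')$ be an independent copy of $(Q_c,R_c,\eta_c)$. There is $\delta>0$ such that, for all $v,w$, with probability at least $\delta$,*

$$
\|(Q_c-Q_c')v+(R_c-R_c')w+\eta_c-\eta_c'\|\ge\delta\|v\|-(\|w\|+1)/\delta .\tag{6}
$$

*Proof.* Each $\varepsilon_h$ is centered and independent of the later $B_j$, so $\eta_c$ is centered. Moreover, $\eta_c=B_H\tilde\eta-\gamma\varepsilon_H$, where $\tilde\eta$ is centered and independent of the last sample. Hence $\operatorname{Cov}(\eta_c)\succeq\gamma^2\operatorname{Cov}(\varepsilon_H)\succ0$.

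Next,

$$
\mathbb E[Q_cv\mid B_H]=v-\frac1H\Big(v+B_H\sum_{k=0}^{H-2}\bar B^kv\Big),\qquad\text{with }\sum_{k=0}^{H-2}\bar B^k\succeq I .
$$

By A2, $Q_cv$ is therefore not almost surely constant for $v\ne0$. Apply (5) to $Q_c-Q'_c$. Then discard the event, of arbitrarily small probability, on which $\|R_c-R_c'\|$ or $\|\eta_c-\eta_c'\|$ exceeds a large constant. ∎

*Proof of Lemma 4.1.* Lemma A.2 applies to $(M,\eta)$ and gives all the claims for $z$ in place of $x$. Since $\|x\|\le\|z\|$, it remains to bound the tail of $z$ by that of $x$.

In the stationary chain, let $x_1'$ be obtained from $x_1$ by redrawing the samples of client $c$ in round 1. Then $N(x_1-x_1')$ is the vector in (6), with $v=z_{c,0}$ and $w=x_0$.

Let $s\ge1$ and $D=(2N+2/\delta)/\delta$. If $\|z_{c,0}\|>Ds$ and $\|x_0\|\le s$, then $\|x_1-x_1'\|>2s$ with conditional probability at least $\delta$. As $x_0,x_1,x_1'$ have the same law,

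$$
\mathbb P(\|z_{c,0}\|>Ds)\le(1+2/\delta)\,\mathbb P(\|x_0\|>s).
$$

A union bound over $c$ finishes the proof. ∎

### B.2. Moments of Order Below $\alpha$

**Mean dynamics.** For each client, $\bar P_c=\bar B^H$ and $\bar Q_c=I-H^{-1}\sum_{k<H}\bar B^k$, where $0\preceq\bar B\prec I$. These matrices commute, are positive semidefinite, and satisfy $\bar P_c+\bar Q_c\preceq I$. Jensen's inequality in a common eigenbasis gives

$$
\|\bar P_cx+\bar Q_cu\|^2\le x^\top\bar P_cx+u^\top\bar Q_cu .\tag{7}
$$

Let $\rho^2=\max_c\max(\|\bar P_c\|,\|\bar Q_c\|)<1$. By (1) and (7), $\|\bar M\|\le\rho$.

Write $(I,\dots,I)\bar M^k=(G_{1,k},\dots,G_{N,k})$. Then

$$
G_{c,0}=I,\qquad G_{c,k+1}=G_{c,k}\bar Q_c+\frac1N\sum_iG_{i,k}\bar R_i .
$$

By induction, $G_{c,k}$ is the same for all clients of a type and does not depend on $N$. Taking $N=K$ shows that $\|G_{c,k}\|\le\sqrt K\rho^k$.

**Two inequalities.** Consider $z_t=M_tz_{t-1}+\iota\eta_t$ with $\iota\in\{0,1\}$, where $z_0\in L^p$ is independent of later rounds. Let $x_t$ be the average of the $z_{c,t}$, and set

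$$
X_t=\|x_t\|_p,\qquad Z_t=\max_c\|z_{c,t}\|_p\ge X_t .
$$

We have $z_t=\bar Mz_{t-1}+\zeta_t$, where

$$
\zeta_{c,t}=(Q_{c,t}-\bar Q_c)z_{c,t-1}+(R_{c,t}-\bar R_c)x_{t-1}+\iota\eta_{c,t}.
$$

Unrolling this recursion, and separately (2), gives

$$
x_t=\frac1N\sum_cG_{c,t}z_{c,0}+\frac1N\sum_{k<t}\sum_cG_{c,k}\zeta_{c,t-k},\tag{8}
$$

$$
z_{c,t}=Q_{c,t:1}z_{c,0}+\sum_{s=1}^tQ_{c,t:s+1}\big(R_{c,s}x_{s-1}+\iota\eta_{c,s}\big).\tag{9}
$$

Given the past, the $\zeta_{c,t}$ are centered and independent across clients. Also $\|\zeta_{c,t}\|_p\le C_p(Z_{t-1}+\iota)$. Applying Rio's inequality to each noise sum over $c$ in (8) yields

$$
X_t\le \frac{C\rho^t}N\sum_c\|z_{c,0}\|_p+\frac{C_p}{\sqrt N}\sum_{s<t}\rho^{t-1-s}(Z_s+\iota).\tag{10}
$$

If $p<\alpha$, then $\|Q_{c,t:1}\|_p\le C_pr^t$ for some $r<1$. By independence, (9) yields

$$
Z_t\le C_pr^tZ_0+C_p\sum_{s<t}r^{t-1-s}(X_s+\iota).\tag{11}
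$$

**Lemma B.2.** *Assume A1–A3 and $2\le p<\alpha$. There are $N_p$ and $q_p<1$ such that, for $N\ge N_p$:*

1. *If $\iota=0$, then $Z_t\le C_pq_p^tZ_0$. In particular, $r_M(p)<1$.*
2. *At stationarity, $\max_c\|z_c\|_p\le C_p$ and $\|x\|_p\le C_p/\sqrt N$.*

*For bounded data with $J<1$, one can take $N_p=Cp$, and $\|x\|_p\le C\sqrt{p/N}$.*

*Proof.* For $\iota=0$, summing (10) and (11) gives

$$
\sum_{t\le T}Z_t\le C_pZ_0+\frac{C_p}{\sqrt N}\sum_{t\le T}Z_t .
$$

For large $N$, we absorb the last term and obtain $\sum_tZ_t\le C_pZ_0$. Restarting at time $s$, the sums $S_s=\sum_{t\ge s}Z_t$ satisfy $S_s\le C_p(S_s-S_{s+1})$. They thus decay geometrically, which proves the first claim.

By Lemma A.2, the stationary solution is in $L^p$. For this solution, $X_t=X$ and $Z_t=Z$ are constant. Letting $t\to\infty$ in (10) and (11) gives

$$
X\le C_pN^{-1/2}(Z+1),\qquad Z\le C_p(X+1).
$$

The second claim follows.

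For bounded data, the constant $C_p$ in (10) is at most $C\sqrt p$. If $J<1$, then $\|Q_{c,t:1}\|\le Cr^t$ almost surely for some $r<1$, so the constants in (11) do not depend on $p$. This gives the last claim. ∎

### B.3. Moments of Order Above $\alpha$ – Proof of Theorem 4.2

Lemmas 4.1 and B.2 show that $r_M(2)<1$ for large $N$ and that $\liminf\alpha_N\ge\alpha$. It remains to prove $\limsup\alpha_N\le\alpha$ when $\alpha<\infty$. In other words, we must show that the server's feedback cannot stabilize an unstable control variate.

**Choice of $p$.** For each type, choose a basis in which $Q_c$ is almost surely block lower triangular, with diagonal blocks that have no nontrivial invariant subspace. The radius $r_j(p)$ of each block satisfies $r_j(2)<1$. By (4), it equals one for at most one $p\ge2$.

We can thus choose $p>\alpha$, arbitrarily close to $\alpha$, with $r_j(p)\neq1$ for all blocks of all types. By (4), some client $c_0\le K$ has $r_{Q_{c_0}}(p)>1$.

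Suppose that $r_M(p)<1$ for infinitely many $N$. For these $N$, run the recursion with $\iota=0$, starting from a unit vector $z_{c_0,0}=v$ and $z_{c,0}=0$ for $c\ne c_0$. Then $\sum_tZ_t<\infty$.

**A bound uniform in $N$.** Fix a client. Let $m_{j,t}$ be the $L^p$ norm of the $j$-th block of $z_{c,t}$, measured in the norm that Lemma A.1 assigns to that block. By (2), independence and the triangle inequality,

$$
|m_{j,t}-r_j(p)\,m_{j,t-1}|\le C_p\Big(X_{t-1}+\sum_{i<j}m_{i,t-1}\Big).
$$

All these sequences are summable, so summing over $t$ gives

$$
|1-r_j(p)|\sum_tm_{j,t}\le m_{j,0}+C_p\sum_t\Big(X_t+\sum_{i<j}m_{i,t}\Big).
$$

Induction on $j$ yields $\sum_t\|z_{c,t}\|_p\le C_p(1+\sum_tX_t)$. By symmetry, there are at most $K+1$ distinct sequences $(\|z_{c,t}\|_p)_t$. Together with (10), this gives

$$
\sum_tZ_t\le C_p\Big(1+\sum_tX_t\Big),\qquad\sum_tX_t\le\frac CN+\frac{C_p}{\sqrt N}\sum_tZ_t .
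$$

For large $N$, it follows that $\sum_tZ_t\le C_p$ and $\sum_tX_t\le C_p/\sqrt N$.

**Contradiction.** Fix $t$ and let $N\to\infty$ along the subsequence. By (9), $\|z_{c_0,t}-Q_{c_0,t:1}v\|_p\to0$. Hence $\|Q_{c_0,t:1}v\|_p\le C_p$ for every $t$ and every unit vector $v$. This contradicts $r_{Q_{c_0}}(p)>1$.

Therefore $r_M(p)\ge1$, and so $\alpha_N\le p$, for all large $N$. ∎

### B.4. Decoupling – Proof of Theorem 4.4

Draw samples for all clients $c\ge1$ and rounds $t\in\mathbb Z$, and let $z_t$ be the stationary chain with $N$ clients. Let $y_{c,t}$ be the stationary solution of

$$
y_{c,t}=Q_{c,t}y_{c,t-1}+\eta_{c,t},
$$

which exists by Lemma A.2. Define

$$
Y_c=\sum_{k\ge0}G_{c,k}\big((Q_{c,-k}-\bar Q_c)y_{c,-k-1}+\eta_{c,-k}\big).
$$

This series converges in $L^p$ for $p<\alpha$. It uses only the samples of client $c$ and does not depend on $N$. Its terms are centered and uncorrelated, and the first has covariance at least $\operatorname{Cov}(\eta_c)\succ0$.

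**Remainder.** Start (9) in the remote past. With Lemma B.2, this gives

$$
\|z_{c,t}-y_{c,t}\|_p=\Big\|\sum_{s\le t}Q_{c,t:s+1}R_{c,s}x_{s-1}\Big\|_p\le\frac{C_p}{\sqrt N}.
$$

Doing the same in (8), we find

$$
x_0-\frac1N\sum_cY_c=\frac1N\sum_{k\ge0}\sum_cG_{c,k}D_{c,-k},
$$

where

$$
D_{c,t}=(Q_{c,t}-\bar Q_c)(z_{c,t-1}-y_{c,t-1})+(R_{c,t}-\bar R_c)x_{t-1}.
$$

Given the past, the $D_{c,t}$ are centered and independent across clients. They satisfy $\|D_{c,t}\|_p\le C_p/\sqrt N$. By Rio's inequality, the $k$-th inner sum has $L^p$ norm at most $C_p\rho^k$. Summing over $k$ gives the bound $C_p/N$.

**Tail of $Y_c$.** Suppose that $\alpha(Q_c)=\alpha<\infty$. The upper bound follows from the moments of $Y_c$. For the lower bound, redraw round 0 to obtain $Y_c'$. Then $Y_c-Y_c'$ is the vector in (6), with $v=y_{c,-1}$ and $w=0$. For $s\ge1$, we get

$$
2\,\mathbb P(\|Y_c\|>s)\ge\delta\,\mathbb P(\|y_{c,-1}\|>Cs)=s^{-\alpha+o(1)},
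$$

where the last step is Lemma A.2. ∎

### B.5. Deviations – Proof of Theorem 4.5 and Corollary 4.6

**Moments.** Theorem 4.4 and the central limit theorem show that $\sqrt Nx$ converges in law to $G$. Lemma B.2, applied at an order between $p$ and $\alpha$, gives uniform integrability. This proves claim 1. Claim 2 follows from Theorem 4.2.

**Upper bound in claim 3.** Let $s=\epsilon N^{1-\beta}$ and $S=\sum_{c\le N}Y_c$. For $2\le p<\alpha$, Theorem 4.4 gives

$$
\mathbb P(\|Nx-S\|>s/2)\le C_ps^{-p}.\tag{12}
$$

With the Fuk–Nagaev inequality,

$$
\mathbb P(\|Nx\|>s)\le C_pNs^{-p}+C\exp\big(-s^2/(C_pN)\big).
$$

The second term is negligible because $\beta<1/2$. Now let $p\uparrow\alpha$.

**Lower bound in claim 3.** Fix a type with $\alpha(Q_c)=\alpha$. For each of its $N/K$ clients, consider the event

$$
\Big\{\|Y_c\|>3s,\quad\|S-Y_c\|\le s,\quad\max_{i\le N,\ i\ne c}\|Y_i\|\le3s\Big\}.
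$$

These events are disjoint, and each implies $\|S\|>2s$. The last two conditions are independent of $Y_c$. By Chebyshev's inequality, they hold with probability $1-O(N/s^2)$. Hence $\mathbb P(\|S\|>2s)\ge Ns^{-\alpha+o(1)}$.

Take $p>\alpha-1/2$ in (12). Since $s\le\epsilon N$, the right side of (12) is negligible compared with $Ns^{-\alpha+o(1)}$. This proves claim 3.

**Finite time.** Run the given chain and a stationary chain with the same samples. Their difference follows the recursion with $\iota=0$. By Lemma B.2 with $p=2$, it starts from $Z_0\le C$, and the two parameters are within $Cq_2^T$ of each other in $L^2$ at time $T$.

For $T\ge C\log N$ and large $N$, they therefore differ by more than $\epsilon/2$ with probability at most $N^{-\alpha}$. Claim 3 with $\beta=0$ and thresholds $\epsilon/2$ and $3\epsilon/2$ gives the corollary. ∎

### B.6. FedAvg – Proof of Proposition 4.7

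One round of FedAvg reads

$$
\theta^+-m=\hat P(\theta-m)+\hat\eta,\qquad\hat P=\frac1N\sum_cP_c .
$$

Here $\|\mathbb E\hat P\|\le\rho^2$, the point $m$ does not depend on $N$, and $\mathbb E\hat\eta=0$ by definition of $m$.

Both $\hat P-\mathbb E\hat P$ and $\hat\eta$ are averages of independent centered terms. Rio's inequality bounds their $L^p$ norms by $C_p/\sqrt N$, with $C_p\le C\sqrt p$ for bounded data. Once this is at most $(1-\rho^2)/2$, we have $\|\hat P\|_p\le(1+\rho^2)/2$. The stationary series then converges geometrically in $L^p$, which gives uniqueness and the moment bounds.

In the last case, $\|I-\gamma A\|\le q$ for some $q<1$. The centered ball of radius $\gamma\sup\|b\|/(1-q)$ is preserved by local steps and by averaging. It therefore carries the stationary distribution. ∎

## C. Bounded Data

### C.1. Three Regimes – Proof of Theorem 5.1

If $J>1$, some $Q_c$ is expanding by the Berger–Wang theorem. Lemma A.3 and Theorem 4.2 give case (c).

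Suppose $J<1$. Lemma B.2 gives $\|x\|_p\le C\sqrt{p/N}$ for $2\le p\le N/C$. This proves $\alpha_N\ge N/C$, and Markov's inequality with $p=\log(1/\delta)$ proves (3). If $M$ is never expanding, then $\operatorname{jsr}(M)\le1$, and (4) gives case (a).

It remains to prove the upper bound in case (b). Suppose that, with $N_0$ clients, a product $T_0$ of $m$ support matrices has spectral radius above one. Call these $N_0$ clients the *models*. Since $J<1$, we may replace $T_0$ by a power so that each model's product of $m$ matrices $Q$ has norm at most one. Choose $E_0,F_0,\lambda_1,\lambda_2$ and a norm $|\cdot|$ adapted to $T_0$, as in Lemma A.3.

With $N$ clients, assign each client to a model of its type, in groups of size $N/N_0+O(1)$. Describe $z$ by its group means $w\in\mathbb R^{N_0d}$ and the deviations $z_c^\perp$ from these means. We use the norm

$$
\max\big(|w|,\ \max_c\|z_c^\perp\|\big),
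$$

which is equivalent to $\max_c\|z_c\|$ with constants independent of $N$.

Let $T$ act on $w$ by $T_0$, and on each $z_c^\perp$ by the product of its model's matrices $Q$. Then $T$ satisfies the hypotheses of Lemma A.3 with the same $\lambda_1,\lambda_2$, once the deviations are included in $F$.

If every client draws exactly its model's matrices $(Q,R)$, then (2) gives $M_{m:1}=T+O(1/N)$. The error comes only from the unequal group sizes. If every client draws matrices within $\delta$ of its model's, then $M_{m:1}=T+O(\delta+1/N)$, uniformly in $N$.

Fix a small $\delta$. By independence, the latter event has probability at least $e^{-CN}$. For large $N$, Lemma A.3 gives

$$
r_M(p)^{mp}\ge e^{-CN}\Big(\frac{\lambda_1+\lambda_2}2\Big)^p .
$$

Hence $\alpha_N\le CN$. ∎

### C.2. Moments for Any Number of Local Steps – Proof of Theorem 5.2

Fix a client, drop its index, and take $x,u$ with $\|x\|^2+\|u\|^2\le1$. Let

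$$
w_0=x,\qquad w_h=B_hw_{h-1}-u/H .
$$

Then $Px+Qu=w_H+u$, and $\|w_h\|\le\|x\|+\frac hH\|u\|\le\sqrt2$.

**A potential within the round.** Set

$$
\Delta(w)=\gamma w^\top\bar Aw,\qquad S_j=\frac1H\sum_{i<j}\bar B^i,\qquad\phi_j(w)=\bar B^jw-S_ju .
$$

Thus $\phi_j(w)$ is the mean of the local iterate $j$ steps after $w$. Define

$$
V_h(w)=\|\phi_{H-h}(w)+u\|^2+\frac14\sum_{j<H-h}\Delta(\phi_j(w)).
$$

Then $V_H(w_H)=\|Px+Qu\|^2$. Since $\phi_j\circ\phi_1=\phi_{j+1}$,

$$
V_h(\phi_1(w))=V_{h-1}(w)-\Delta(w)/4 .\tag{13}
$$

We have $\gamma\bar A=I-\bar B$ and $0\preceq S_j\preceq S_H=I-\bar Q$. Consequently, for $n\le H$,

$$
\sum_{j<n}\gamma\bar A\bar B^{2j}\preceq I-\bar B^n,\qquad\sum_{j<n}\gamma\bar AS_j^2\preceq(I-\bar P)S_H\preceq I-\bar Q .\tag{14}
$$

By (7) and (14), with $\kappa=(1+\rho^2)/2<1$,

$$
V_0(x)\le x^\top\bar Px+u^\top\bar Qu+\tfrac12x^\top(I-\bar P)x+\tfrac12u^\top(I-\bar Q)u\le\kappa\big(\|x\|^2+\|u\|^2\big).
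$$

Also by (14), we can write $V_h(w)=\|U_hw+U_h'u\|^2$ with $\|U_h\|\le1$ and $\|U'_h\|\le\sqrt5/2$.

**One local step.** Write $w_h=\phi_1(w_{h-1})+\delta_h$, where $\delta_h=-\gamma(A_h-\bar A)w_{h-1}$. Let $\mathbb E_{h-1}$ denote expectation given the first $h-1$ samples. Since $A_h^2\preceq LA_h$,

$$
\mathbb E_{h-1}\delta_h=0,\qquad\|\delta_h\|\le\sqrt2\,\gamma L,\qquad\mathbb E_{h-1}\|\delta_h\|^2\le\gamma L\,\Delta(w_{h-1}).
$$

Let $g_h=U_h^\top(U_h\phi_1(w_{h-1})+U_h'u)$. Expanding the square and using (13) gives

$$
V_h(w_h)\le V_{h-1}(w_{h-1})-\tfrac14\Delta(w_{h-1})+D_h,\qquad D_h=2\langle g_h,\delta_h\rangle+\|\delta_h\|^2 .
$$

As $\|g_h\|\le\sqrt2+\sqrt5/2$, we have $|D_h|\le6\|\delta_h\|$.

**Second moment.** For $\gamma L\le1/4$, the sequence $V_h(w_h)$ is a supermartingale. Hence

$$
\mathbb E\|Px+Qu\|^2\le\kappa\big(\|x\|^2+\|u\|^2\big).
$$

Taking $x=0$ proves A3. Summing over clients and using (1) gives $r_M(2)<1$.

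**Higher moments.** Let $2\le p\le1/(100\gamma L)$. Then $|pD_h/2|\le1$. Using $e^y\le1+y+y^2$ on $[-1,1]$,

$$
\mathbb E_{h-1}e^{pD_h/2}\le1+\frac p2(1+18p)\gamma L\,\Delta(w_{h-1})\le e^{p\Delta(w_{h-1})/8}.
$$

So $\exp(pV_h(w_h)/2)$ is a supermartingale, and

$$
\mathbb E\exp\Big(\frac p2\|Px+Qu\|^2\Big)\le\exp\Big(\frac{p\kappa}2\big(\|x\|^2+\|u\|^2\big)\Big).
$$

For $\|z\|=1$, multiply these bounds over the independent clients. With (1) and the inequality $y\le e^{y-1}$,

$$
\mathbb E\|Mz\|^p\le\mathbb E\exp\Big(\frac p2\big(\|Mz\|^2-1\big)\Big)\le e^{-p(1-\kappa)/2}<1 .
$$

The case $x=0$ gives the same bound on $\mathbb E\|Qu\|^p$ for unit $u$. Iterating, we find $r_M(p)<1$ and $r_{Q_c}(p)<1$. The theorem follows from (4) and Lemma 4.1. ∎

### C.3. Turning a Vector Around – Proof of Theorem 5.3

Identify the plane with $\mathbb C$. For a unit vector $a$ in it, $aa^\top v=(v+a^2v^*)/2$, where $v^*$ is the complex conjugate. The matrix $I-\gamma(\mu I+(L-\mu)aa^\top)$ thus maps $v\ne0$ to $\lambda v$ for some $\lambda\in\mathbb C$. As $a$ varies, $\lambda$ describes the circle with diameter $[1-\gamma L,\,1-\gamma\mu]$.

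Since $Q^\top v=v-H^{-1}\sum_hB_{h+1}\cdots B_Hv$, any points $\lambda_1,\dots,\lambda_{H-1}$ of this circle give a matrix $Q$ in the support with

$$
Q^\top v=\Big(1-\frac SH\Big)v,\qquad S=\sum_{k=0}^{H-1}\lambda_1\cdots\lambda_k .\tag{15}
$$

We choose the $\lambda_k$ so that $\operatorname{Re}S<0$.

**A half turn.** Let $g=\gamma(L-\mu)/(1-\gamma\mu)$, so that $0.99\,\gamma L\le g\le\gamma L$. For $t\ge0$, the point

$$
\lambda(t)=(1-\gamma\mu)\frac{1-i(1-g)t}{1-it}=(1-\gamma\mu)\exp\int_{(1-g)t}^t\frac{i-y}{1+y^2}\,\mathrm dy
$$

lies on the circle. The integral shows that its argument $\psi(t)$ satisfies

$$
\frac{gt}{1+t^2}\le\psi(t)\le gt,\qquad|\lambda(t)|\ge(1-\gamma\mu)e^{-t\psi(t)} .
$$

Let $m=\lceil5\pi/(2g)\rceil$, so that $m\gamma L\le9$. Since $\psi(1/2)\ge\pi/m$, some $t\le1/2$ has $\psi(t)=\pi/m$. This $t$ is at least $\pi/(mg)\ge1/3$. For $\lambda=\lambda(t)$, we obtain $\lambda^m=-\sigma$ with

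$$
\sigma\ge(1-m\gamma\mu)e^{-\pi/2}\ge0.189 .
$$

Write $1-\lambda=\gamma\mu+\omega$, where $\omega=\gamma(L-\mu)t/(t+i)$ has positive real part. Then

$$
\operatorname{Re}\frac1{1-\lambda}\le\frac{\gamma\mu+\operatorname{Re}\omega}{|\omega|^2}=\frac1{\gamma(L-\mu)}\Big(1+\frac{\mu(1+t^{-2})}{L-\mu}\Big)\le\frac{1.12}{\gamma L}.
$$

**The remaining steps.** Take $\lambda_k=\lambda$ for $k\le m$, and $\lambda_k=1-\gamma\mu$ afterwards. Then

$$
S=\frac{1+\sigma}{1-\lambda}-\sigma\sum_{j<H-m}(1-\gamma\mu)^j .
$$

As $(H-m)\gamma L\ge11$, the last sum is at least $(1-e^{-11\mu/L})/(\gamma\mu)\ge10/(\gamma L)$. Therefore

$$
\gamma L\operatorname{Re}S\le1.12(1+\sigma)-10\sigma\le-\tfrac12,\qquad\text{so}\qquad\Big|1-\frac SH\Big|\ge1+\frac1{2\tau}.
$$

This construction works for every $v$ in the plane and keeps $Q^\top v$ in the plane. Repeating it gives $J\ge1+1/(2\tau)$. Hence $Q$ is expanding and $\alpha<\infty$.

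**Any $N\ge2K$.** Let two clients of this type draw the same matrix $Q$. Consider the states in which they hold $v$ and $-v$ and all other clients hold zero. These states have $x=0$, so they form an invariant subspace on which $M$ acts as $Q$. Thus $M$ is expanding, and $\alpha_N<\infty$ by Theorem 5.2 and Lemmas 4.1 and A.3.

**Uniform features.** If $d=2$ and $a$ is uniform, the $\lambda_k$ in (15) are independent and uniform on their circle, whatever $v$ is. Hence $r_Q(p)^p=\mathbb E|1-S/H|^p$.

With probability at least $(4\tau^2)^{-H}$, every $\lambda_k$ lies within central angle $\tau^{-2}$ of the value chosen above. It is then within distance $\gamma L/(2\tau^2)$ of that value. Since all multipliers have modulus at most one, $S/H$ changes by at most $1/(4\tau)$. Thus

$$
1=r_Q(\alpha(Q))^{\alpha(Q)}\ge(4\tau^2)^{-H}\Big(1+\frac1{4\tau}\Big)^{\alpha(Q)} .
$$

Finally, $\log(1+1/(4\tau))\ge1/(5\tau)$ and $H=\tau/(\gamma L)$, so

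$$
\alpha\le\alpha(Q)\le\frac{5\tau^2\log(4\tau^2)}{\gamma L}.\qquad∎
$$
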